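\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\mathrm{supp}}

\begin{document}

\title{Evolutionary Dominance under Partner Choice:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Wang and Wu study a continuum population of two preference types whose members choose partners and play a finite symmetric game. They show that morally constrained selfish types and parochial efficient types are both evolutionarily dominant when types are observable. With private types the second class remains dominant, while the first is dominated if efficient play is unique up to role reversal and pays the two roles differently. We give a shorter, self-contained proof of all four statements. The main new ingredient is a rival type with zero--one utility that takes the better role in every cross-type match, which removes the case analysis from the negative result. The positive results follow from one rematching inequality and the existence of correlated equilibria. No fixed-point theorem is used.
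\end{abstract}

\section{Introduction}

In the indirect evolutionary approach of \citet{GuthYaari1992}, people act on their preferences but are selected on their material payoffs. Which preferences survive if people also pick their partners? \citet{WangWu2026} answer this question in a model that joins stable matching to correlated equilibrium. They single out two classes of preferences. A \emph{morally constrained selfish} agent values her own payoff, but only when play is efficient. A \emph{parochial efficient} agent values the joint payoff, but only when her partner shares her type.

Their main result has four parts.\footnote{These are Propositions 1, 2, 5, and 6 in the version of August 16, 2026, to which all our references point. We do not revisit their other results, on necessary conditions, purely selfish or efficient types, existence of stable outcomes, and polymorphism.} In any finite symmetric game, each class is evolutionarily dominant under complete information. Under incomplete information, parochial efficient types are still dominant. Morally constrained selfish types are instead dominated, provided that efficient play is unique up to role reversal and divides the payoff unequally. This paper proves the four statements under the same hypotheses by a shorter route.

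The largest saving is in the negative result. One must find a rival type that does at least as well in \emph{every} stable outcome, whatever agents know about each other. The rival of Wang and Wu weighs the gain from exploiting strangers against the loss from miscoordinating with its own kind. Their proof therefore divides beliefs at a threshold, establishes efficiency by cases, shows that the division of payoffs is monotone in beliefs, and treats separately the agents who are known to be morally constrained. We use a rival that faces no such trade-off. Claiming the better role never costs it anything, and strictly pays whenever the partner might be a stranger. It therefore holds the better role in every cross-type match, and the payoff comparison becomes an identity.

The second saving concerns morally constrained selfish types under complete information. Here one needs an efficient correlated equilibrium between two such agents. Wang and Wu obtain it from a symmetric Nash equilibrium, using the product form of that equilibrium to check incentives. We observe that neither the Nash property nor the product form matters. Inefficient action pairs give both agents their lowest utility, so deleting them from \emph{any} correlated equilibrium preserves the incentive to obey.

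For parochial efficient types we keep the blocking argument of Wang and Wu and only condense it. One inequality, applied to both sides of a match, gives assortative matching and efficient play together, under either information structure.

\subsection{Related Literature}

The model and the four statements are due to \citet{WangWu2026}, and we know of no earlier proof other than theirs. We also borrow several of their devices: the comparison with half the maximal joint payoff, blocking by two identical agents, restricting the game to actions used in efficient play, conditioning on efficient play, and a three-label outcome in which a few morally constrained agents are pooled with rivals. Our rival behaves like theirs toward strangers and differs in how it treats its own kind. None of their lemmas is assumed.

Their work follows \citet{DekelElyYilankaya2007} and \citet{AlgerWeibull2013}, where the matching process is given, and \citet{HeroldKuzmics2009}, where utility may depend on the opponent's type. Their solution concept builds on \citet{JacksonWatts2010} and on stable matching with private information \citep{Liuetal2014}. Discarding an outcome that both players dislike is an old idea in the theory of correlated equilibrium \citep{Aumann1974}, familiar from the game of Chicken. The only outside result we use is that every finite game has a correlated equilibrium, which follows from linear duality \citep{HartSchmeidler1989,NauMcCardle1990}.

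\section{Population, Preferences, and Stable Outcomes}\label{sec:model}

A unit mass of agents is matched in pairs to play a symmetric game with finite action set $A$. The \textbf{material payoff} from playing $a$ against $a'$ is $\pi(a,a')>0$. Let
\[
m=\max_{(a,a')\in A^2}\,[\pi(a,a')+\pi(a',a)],\qquad
\E=\{(a,a'):\pi(a,a')+\pi(a',a)=m\}.
\]
An agent of \textbf{preference type} $t$ has utility $u_t(a,a',t')$ when her partner has type $t'$. As in \citet{WangWu2026}, the set of possible types is taken to contain the types we construct. In a \textbf{population state} $(\theta,\tau,\varepsilon)$, two distinct types $\theta$ and $\tau$ have masses $n_\theta=1-\varepsilon$ and $n_\tau=\varepsilon$, where $\varepsilon\in(0,1)$.

An \textbf{agreement} $\alpha\in\Delta(A^2)$ draws a pair of actions and privately recommends one to each partner. We write $\rho(\alpha)$ for the same agreement with the roles reversed. An agreement is \textbf{symmetric} if $\rho(\alpha)=\alpha$ and \textbf{efficient} if $\alpha[\E]=1$. An agent \textbf{obeys} it if following her recommendation is optimal among all maps $g:A\to A$ from recommendations to actions.

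\subsection{Stable Outcomes}

We state the model of Wang and Wu once, for both information structures. An \textbf{outcome} $(\Lambda,p,q,\mu,\gamma)$ has the following parts.
\begin{itemize}
\item A finite set $\Lambda$ of public \textbf{labels}, with masses $p[\lambda]>0$ and pairwise distinct type distributions $q_\lambda\in\Delta(\{\theta,\tau\})$, such that $\sum_\lambda p[\lambda]q_\lambda[t]=n_t$ for each $t$. Label $\lambda$ \textbf{contains} type $t$ if $q_\lambda[t]>0$.
\item Distributions $\mu_\lambda\in\Delta(\Lambda)$ of the partner's label, with $p[\lambda]\mu_\lambda[\lambda']=p[\lambda']\mu_{\lambda'}[\lambda]$.
\item Distributions $\gamma_{\lambda,\lambda'}$ over agreements, with $\gamma_{\lambda',\lambda}$ the image of $\gamma_{\lambda,\lambda'}$ under $\rho$.
\end{itemize}
Given the labels, agreements and recommendations carry no information about types.

A \textbf{position} is a triple $(\lambda,\lambda',\alpha)$ with $\mu_\lambda[\lambda']>0$ and $\alpha\in\supp(\gamma_{\lambda,\lambda'})$. Its \textbf{mirror} $(\lambda',\lambda,\rho(\alpha))$ is the partner's position. The current utility of a type-$t$ agent in position $(\lambda,\lambda',\alpha)$ is
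\[
U_t(\lambda',\alpha)=\sum_{t'}q_{\lambda'}[t']\,\Ex_\alpha[u_t(a,a',t')].
\]

A proposal to rematch names a new agreement and two \textbf{targeted} agents, each described by a position and a type contained in her label. The two descriptions may coincide. In a \textbf{deviation plan} for one side of the proposal, the targeted type takes part and follows the recommendation. The other type, if that side's label contains it, either stays out or joins and uses an arbitrary map $A\to A$. The agent on the opposite side conditions the label's type distribution on the types that take part. The proposal is a \textbf{blocking pair} if each targeted agent, under every deviation plan for the opposite side, obeys the new agreement and obtains strictly more than her current utility.

\begin{definition}
An outcome is \textbf{stable} if it satisfies:
\begin{itemize}
\item[(i)] (Internal stability) In every position $(\lambda,\lambda',\alpha)$, each type contained in $\lambda$ obeys $\alpha$ when she holds belief $q_{\lambda'}$ and her partner follows the recommendation.\footnote{Wang and Wu impose this for almost every $\alpha$. The two forms are equivalent because obedience is a closed condition.}
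\item[(ii)] (External stability) There is no blocking pair.
\end{itemize}
\end{definition}

Under \textbf{complete information} we consider only outcomes in which each label contains a single type. Each side of a proposal then has just one deviation plan, and a blocking pair is a correlated equilibrium that both agents strictly prefer to their positions. Under \textbf{incomplete information} all outcomes are considered.

\subsection{Evolutionary Dominance}

Draw $\lambda$ from $p$, then $\lambda'$ from $\mu_\lambda$, and then $\alpha$ from $\gamma_{\lambda,\lambda'}$. Given this position, independently draw types $T$ from $q_\lambda$ and $T'$ from $q_{\lambda'}$, and actions $(a,a')$ from $\alpha$. The resulting law $\Prob$ describes a random agent and her partner, and it is unchanged when the two are swapped. The average material payoff of type $t$ is $G_t=\Ex[\pi(a,a')\mid T=t]$.

\begin{definition}
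Fix the material game and the information structure. Type $\theta$ is \textbf{evolutionarily dominant} if $G_\theta\ge G_\tau$ for every $\tau$, every $\varepsilon$, and every stable outcome. It is \textbf{evolutionarily dominated} if there is a type $\tau$ such that, for every $\varepsilon$, all stable outcomes satisfy $G_\tau\ge G_\theta$ and some stable outcome satisfies $G_\tau>G_\theta$.
\end{definition}

\begin{definition}
Type $\theta$ is \textbf{morally constrained selfish} if
\[
u_\theta(a,a',t)=\pi(a,a')\cdot\one_{\{(a,a')\in\E\}},
\]
and \textbf{parochial efficient} if
\[
u_\theta(a,a',t)=[\pi(a,a')+\pi(a',a)]\cdot\one_{\{t=\theta\}}.
\]
Positive affine transformations of these utilities are allowed. They do not affect stability, so we work with the forms displayed.
\end{definition}

\section{Dominance with Complete Information}\label{sec:complete}

The population as a whole earns at most $m/2$ per head. A type therefore does at least as well as its rival as soon as it earns $m/2$. The two classes secure this amount in different ways.

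\begin{proposition}\label{prop:mcs}
Under complete information, every morally constrained selfish type is evolutionarily dominant, whatever the material game.
\end{proposition}

Two agents of this type have a symmetric and efficient correlated equilibrium, worth $m/2$ to each. To find it, take a correlated equilibrium that sometimes recommends efficient play and erase its inefficient cells. A follower earns nothing in those cells and a deviator earns at least as much, so erasing them can only make deviation less attractive. Since this equilibrium is always available, no such agent stays in a match that pays her less than $m/2$.

\begin{proposition}\label{prop:pe}
Under complete information, every parochial efficient type is evolutionarily dominant, whatever the material game.
\end{proposition}

This is a special case of Proposition~\ref{prop:pe-ii} below and needs no separate proof.

\section{Dominance with Incomplete Information}\label{sec:incomplete}

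When types are private, an agent who proposes to rematch with her own kind may attract the other type instead. This risk separates the two classes.

\begin{proposition}\label{prop:mcs-ii}
Suppose that $\E=\{(a^*,a^\dagger),(a^\dagger,a^*)\}$ and $\pi(a^*,a^\dagger)\ne\pi(a^\dagger,a^*)$. Under incomplete information, every morally constrained selfish type is evolutionarily dominated.
\end{proposition}

Name the actions so that $h=\pi(a^*,a^\dagger)$ exceeds $\ell=\pi(a^\dagger,a^*)$. Then $h>m/2>\ell>0$. Our rival is the type $\tau$ with
\begin{equation}\label{eq:rival}
u_\tau(a,a',t)=
\begin{cases}
\one_{\{(a,a')=(a^*,a^\dagger)\}} & \text{if } t=\tau,\\
\one_{\{a=a^*\}} & \text{if } t\ne\tau.
\end{cases}
\end{equation}
Any chance that the partner is a stranger makes $a^*$ strictly dominant for this type, and a morally constrained partner must then answer with $a^\dagger$. Two rivals who are sure of each other's type toss a coin for the better role, and the loser is willing to yield because she gets zero either way. The rival thus earns $h$ against strangers and $m/2$ on average against itself. It remains only to exhibit a stable outcome with some cross-type matches.

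\begin{example}
Let $A=\{a^*,a^\dagger\}$, $h=4$, and $\ell=2$, with payoff $1$ when the actions coincide. Let $\varepsilon=1/2$. Pool a mass $0.1$ of morally constrained agents with a mass $0.2$ of rivals, and let this pool play $a^\dagger$ against the other rivals, whose type is public. The remaining morally constrained agents are publicly identified and toss coins among themselves. Lemma~\ref{lem:strict} shows that this outcome is stable. It gives $G_\tau=3.2$ and $G_\theta=2.8$.
\end{example}

\begin{remark}\label{rmk:rival}
The definition of blocking lets a nontargeted type join a deviation whether or not it gains, and our proof uses this. Wang and Wu note, beyond the statement of their proposition, that their own rival needs no irrational behavior by nontargeted types. Appendix~\ref{app:remark} gives a short argument for their rival too, so that this feature is retained and the result does not hinge on admitting the type in \eqref{eq:rival}.
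\end{remark}

\begin{proposition}\label{prop:pe-ii}
Under incomplete information, every parochial efficient type is evolutionarily dominant, whatever the material game.
\end{proposition}

A parochial efficient agent does not care what strangers do. If her kind makes up a share $r$ of her label, she can secure utility $rm$ by rematching within that label. She therefore never accepts a partner whose label has a smaller share. The same is true on the other side of the match, so the shares are equal. When they are positive, the bound can be met only by efficient play.

\section{Concluding Remarks}

All four results compare a type's payoff with $m/2$, and the comparison can be made one match at a time. A morally constrained selfish agent reaches $m/2$ individually when she can recognize her own kind. Parochial efficient agents reach it on average, because their type is equally represented on the two sides of every match. The rival in \eqref{eq:rival} reaches it because it yields only to itself. Proposition~\ref{prop:mcs-ii} gives a sufficient condition for domination, and we have not tried to characterize all the games in which morally constrained selfishness fails under private information.

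\appendix

\section{Omitted Proofs}

\subsection{Two Common Steps}

The first step is accounting. Because $\Prob$ is unchanged by swapping the partners,
\begin{equation}\label{eq:account}
2n_t\Big(G_t-\frac m2\Big)
=\Ex\Big[\one_{\{T=t\}}\Big(\pi(a,a')-\frac m2\Big)+\one_{\{T'=t\}}\Big(\pi(a',a)-\frac m2\Big)\Big].
\end{equation}
Summing over $t$ gives $n_\theta G_\theta+n_\tau G_\tau\le m/2$. Hence a type with $G_t\ge m/2$ earns at least as much as the other type, and strictly more if $G_t>m/2$.

The second step is rematching. Call $\beta$ a \textbf{symmetric equilibrium for type $t$ with value $v$} if $\rho(\beta)=\beta$ and
\[
\Ex_\beta[u_t(g(a),a',t)]\le\Ex_\beta[u_t(a,a',t)]=v\quad\text{for all } g:A\to A.
\]

\begin{lemma}\label{lem:rematch}
Let $u_t\ge0$, and let $\beta$ be a symmetric equilibrium for type $t$ with value $v$. Take a position $(\lambda,\lambda',\alpha)$ of a stable outcome, and put $r=q_\lambda[t]$. If $r=1$, or if $u_t$ vanishes against the other type, then $U_t(\lambda',\alpha)\ge rv$.
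\end{lemma}

\begin{proof}
The claim is trivial if $r=0$. Otherwise, let two type-$t$ agents in this position target each other with $\beta$. Under any deviation plan, the map $g$ yields $c\,\Ex_\beta[u_t(g(a),a',t)]$, where $c\in\{r,1\}$ is the probability of meeting type $t$. So both agents obey and obtain at least $rv$. They would block if $U_t(\lambda',\alpha)<rv$.
\end{proof}

\subsection{Proofs for Section \ref{sec:complete}: Complete Information}

\subsubsection{Proof of Proposition \ref{prop:mcs}}

Let $\theta$ be morally constrained selfish, and write $u(a,a')$ for its utility.

\begin{lemma}\label{lem:ce}
Type $\theta$ has a symmetric equilibrium with value $m/2$.
\end{lemma}

\begin{proof}
Let $F$ be the set of actions that occur in $\E$. The game with action set $F$ and utility $u$ has a correlated equilibrium. Averaging it with its reversal gives a symmetric one, $\sigma$. Actions outside $F$ yield $0$ and $u\ge0$, so $\sigma$ is obeyed even when deviations range over $A$. Every action in $F$ has a reply with positive utility, so some constant deviation from $\sigma$ has positive expected utility. Following $\sigma$ is at least as good, and therefore $\sigma[\E]>0$.

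Let $\beta=\sigma[\,\cdot\mid\E]$. For every $g:A\to A$,
\[
\sigma[\E]\,\Ex_\beta[u(g(a),a')]\le\Ex_\sigma[u(g(a),a')]\le\Ex_\sigma[u(a,a')]=\sigma[\E]\,\Ex_\beta[u(a,a')].
\]
The first step uses $u\ge0$, the second is obedience to $\sigma$, and the third uses $u=0$ off $\E$. Thus $\beta$ is obeyed. It is symmetric and efficient, so its value is $m/2$.
\end{proof}

Fix a stable outcome under complete information. Since $\pi\ge u$, Lemmas \ref{lem:rematch} and \ref{lem:ce} give $\Ex_\alpha[\pi(a,a')]\ge U_\theta(\lambda',\alpha)\ge m/2$ in every position held by type $\theta$. Hence $G_\theta\ge m/2\ge G_\tau$. \qed

\subsection{Proofs for Section \ref{sec:incomplete}: Incomplete Information}

Throughout this subsection, $\beta$ is the uniform distribution on $\E$. We begin with the positive result.

\subsubsection{Proof of Propositions \ref{prop:pe} and \ref{prop:pe-ii}}

Let $\theta$ be parochial efficient. Its utility never exceeds $m$, so $\beta$ is a symmetric equilibrium for $\theta$ with value $m$. Take any position $(\lambda,\lambda',\alpha)$ of a stable outcome, and put
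\[
r=q_\lambda[\theta],\qquad r'=q_{\lambda'}[\theta],\qquad W=\Ex_\alpha[\pi(a,a')+\pi(a',a)]\le m.
\]
Type $\theta$ has utility $r'W$ in this position and $rW$ in its mirror. Applying Lemma~\ref{lem:rematch} to both gives
\[
rm\le r'W\le r'm\le rW\le rm.
\]
Thus $r=r'$ and $rW=rm$. Conditional on the position, the integrand in \eqref{eq:account} for $t=\theta$ therefore has mean $r(W-m)=0$. Hence $G_\theta=m/2\ge G_\tau$. This holds for every stable outcome, including those with complete information. \qed

\subsubsection{Proof of Proposition \ref{prop:mcs-ii}}

Let $\theta$ be morally constrained selfish, let $\tau$ be given by \eqref{eq:rival}, and fix $\varepsilon\in(0,1)$. Note that $a^*\ne a^\dagger$, because $h\ne\ell$. We use two facts that can be read off the utilities.
\begin{itemize}
\item[(a)] For type $\tau$, every action other than $a^*$ yields $0$, while $a^*$ yields at least the probability that the partner has type $\theta$. If this probability is positive, she obeys an agreement only if it recommends $a^*$ to her with probability one.
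\item[(b)] Against $a^*$, type $\theta$ gets $\ell>0$ from $a^\dagger$ and $0$ from any other action. Against a type-$\tau$ partner who plays $a^*$, type $\tau$ gets $0$ from every action.
\end{itemize}

\begin{lemma}\label{lem:weak}
In every stable outcome,
\[
\varepsilon\Big(G_\tau-\frac m2\Big)=\Big(h-\frac m2\Big)\,\Prob[T=\tau,\,T'=\theta].
\]
\end{lemma}

\begin{proof}
Take a position $(\lambda,\lambda',\alpha)$. If $\lambda$ contains $\tau$ and $\lambda'$ contains $\theta$, then (a), (b), and internal stability force $\alpha[a^*,a^\dagger]=1$. So type $\tau$ earns $h$ in every cross-type match.

Now suppose that both labels contain $\tau$. If either also contains $\theta$, then $\alpha$ is efficient, by the previous paragraph applied to the position or its mirror. Suppose that neither does. By (a) and (b), $\beta$ is a symmetric equilibrium for $\tau$ with value $1/2$. Lemma~\ref{lem:rematch}, applied to the position and its mirror, gives $\alpha[a^*,a^\dagger]\ge1/2$ and $\alpha[a^\dagger,a^*]\ge1/2$. Again $\alpha$ is efficient.

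Almost surely, then, the integrand in \eqref{eq:account} for $t=\tau$ equals $h-m/2$ when exactly one partner has type $\tau$, and $0$ otherwise. The former event has probability $2\,\Prob[T=\tau,T'=\theta]$.
\end{proof}

\begin{lemma}\label{lem:strict}
Some stable outcome has $\Prob[T=\tau,\,T'=\theta]>0$.
\end{lemma}

\begin{proof}
Choose $\delta\in(0,\min\{\varepsilon,1-\varepsilon\})$ so small that $\kappa=2\delta/(\varepsilon+\delta)\le\ell/h$. Consider the following outcome, in which $q_{\lambda_0}[\theta]=\kappa\in(0,1)$ and $\Prob[T=\tau,T'=\theta]=\delta$.
\begin{center}
\begin{tabular}{c|cc|cc|cc}
label & mass of $\theta$ & mass of $\tau$ & partner & plays & $U_\theta$ & $U_\tau$\\\hline
$\lambda_\tau$ & $0$ & $(\varepsilon+\delta)/2$ & $\lambda_0$ & $a^*$ & -- & $1$\\
$\lambda_0$ & $\delta$ & $(\varepsilon-\delta)/2$ & $\lambda_\tau$ & $a^\dagger$ & $\ell$ & $0$\\
$\lambda_\theta$ & $1-\varepsilon-\delta$ & $0$ & $\lambda_\theta$ & $\beta$ & $m/2$ & --
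\end{tabular}
\end{center}
The outcome is internally stable. Agents with label $\lambda_\tau$ have their highest possible utility, those with label $\lambda_0$ obey by (b), and those with label $\lambda_\theta$ would get $0$ by departing from a recommendation.

Suppose there is a blocking pair. Agents with label $\lambda_\tau$ cannot gain, so both targeted agents have labels that contain $\theta$. There are two cases.

\emph{Case 1: some targeted agent has type $\tau$.} She must obey when all types in the opposite label take part, so by (a) she is always recommended $a^*$. Take the plan in which only type $\tau$ takes part on her side. By (b), the other targeted agent then gets at most $\ell$ if her type is $\theta$, and $0$ if it is $\tau$. Neither is a gain.

\emph{Case 2: both targeted agents have type $\theta$.} If both have label $\lambda_\theta$, they cannot both gain, since their utilities sum to at most $m$. Otherwise one of them faces label $\lambda_0$. Take the plan in which type $\tau$ joins on that side and always plays $a^*$. Whatever her recommendation, she gets at most $\kappa h\le\ell$ from $a^*$, at most $\ell$ from $a^\dagger$, and $0$ from any other action. This is not a gain either.
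\end{proof}

By Lemma~\ref{lem:weak}, every stable outcome has $G_\tau\ge m/2\ge G_\theta$. By Lemma~\ref{lem:strict}, these inequalities are strict in some stable outcome. As $\varepsilon$ was arbitrary, $\theta$ is evolutionarily dominated. \qed

\subsection{More on Remark \ref{rmk:rival}}\label{app:remark}

The four propositions are now proved, and this subsection is not needed for them. It treats the rival of Wang and Wu, whose utility is $\one_{\{(a,a')\in\E\}}$ against its own type and $2\cdot\one_{\{a=a^*\}}$ against others.

Take a position $(\lambda,\lambda',\alpha)$ of a stable outcome. Passing to the mirror if necessary, assume that $s=q_\lambda[\theta]$ is at most $s'=q_{\lambda'}[\theta]$. Put $z=1-\alpha[\E]$ and $d=\alpha[a^*,a^\dagger]-\alpha[a^\dagger,a^*]$. If $s=1$, the position contributes nothing to \eqref{eq:account} for $t=\tau$, so let $s<1$. We claim that $z=0$ and $(s'-s)d\ge0$.

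If $s'>1/3$, then $a^*$ is strictly dominant for type $\tau$ against label $\lambda'$. Type $\theta$ replies with $a^\dagger$, so $z=0$ and $d=1$.

If $s'\le1/3$, then two type-$\tau$ agents with label $\lambda$ obey $\beta$ under every deviation plan, because $2s\le1-s$, and they get utility $1$. The same holds for $\lambda'$. Current utilities of type $\tau$ are therefore at least $1$ on both sides. Since $\alpha$ recommends $a^*$ to label $\lambda$ with probability at most $(1+d+z)/2$,
\[
1\le(1-s')(1-z)+s'(1+d+z)=1+s'd-(1-2s')z.
\]
This inequality and its mirror give $z/3\le s'd$ and $z/3\le-sd$. One of the two right-hand sides is nonpositive, so $z=0$. Adding them gives $(s'-s)d\ge0$.

In both cases the integrand in \eqref{eq:account} for $t=\tau$ has conditional mean $(s'-s)\,d\,(h-m/2)\ge0$. Hence $G_\tau\ge m/2$.

In the outcome of Lemma~\ref{lem:strict}, this mean is positive in the matches between $\lambda_\tau$ and $\lambda_0$. That outcome is stable for this rival as well. Each type-$\tau$ agent has utility at least $1$ and plays a best reply to every partner type she may meet. When only targeted types take part, two type-$\tau$ agents get at most $1$ each, and a type-$\tau$ agent who meets type $\theta$ plays $a^*$, which leaves the latter at most $\ell$. Case 2 is unchanged. It is the only place where a nontargeted type joins, and there type $\tau$ plays its dominant action against $\theta$ and raises its utility from $1$ to $2$.

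\end{document}
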